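\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{cite,url}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{remark}{\bf Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cay}{\operatorname{Cay}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\title{Spectrum Sharing among Identical Users:\\ Hardness and Undecidability in Three-Channel Spatial Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a spatial congestion game (SCG), each user selects a channel and receives a payoff that is non-increasing in the number of its neighbors on that channel. Ahmad, Tekin, Liu, Southwell and Huang showed that on an undirected network a pure strategy Nash equilibrium (NE) exists if there are two channels, if all channels are identical, or if the users are identical and the network is regular and bipartite. We show that these guarantees fail together one step further on. Our games have three channels, two of them identical. All users have the same payoff functions, which are determined by the degree of the network, and the network is a Cayley graph of an abelian group. Within this class, deciding whether an NE exists is NP-complete on finite circulant graphs and PSPACE-complete on an infinite line of cells. On an infinite square grid of cells it is undecidable, even when the degree and the number of users per cell are fixed at suitable large values, so that the payoff functions are fixed as well. We also obtain a game on such a grid that has equilibria, none of them periodic or computable.
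\end{abstract}

\section{Introduction}\label{sec-intro}

In this paper, we examine the limits of equilibrium existence in the \emph{spatial congestion game} (SCG) of Ahmad, Tekin, Liu, Southwell and Huang \cite{Ahmad}. The SCG extends Rosenthal's congestion game \cite{Rosenthal} to wireless networks with spatial reuse. Users are the nodes of an interference graph, and a user is congested only by those neighbors that select its channel.

Three of the existence theorems in \cite{Ahmad} apply to broad families of networks. One restricts the number of channels to two, one makes the channels identical, and one makes the users identical and places them on a regular bipartite graph, such as a rectangular lattice. The counter-examples that accompany this theory use directed interference, non-monotonic payoffs \cite{Ahmad}, or user-specific payoffs \cite{Tekin}. This leaves room for the hope that sufficiently uniform networks always have a pure strategy Nash equilibrium (NE), perhaps one that repeats periodically like a frequency reuse pattern.

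We test this hope under a very strong form of uniformity. The users form an abelian group, user $i$ interferes with the users in $i+S$ for one finite symmetric set $S$, and everybody has the same payoff functions. We call $S$ the \emph{footprint}. Loops, complete graphs, hypercubes and rectangular lattices all arise in this way. We use only three channels. Two of them have the time-sharing payoff $1/n$, and the third has a non-increasing step payoff whose threshold depends only on $|S|$. For these games we prove the following.
\begin{enumerate}
\item On a finite cyclic group, that is, on a circulant graph, an NE need not exist, and deciding whether one does is NP-complete (Theorem~\ref{thm:np}).
\item On $\Z\times\Z_M$, a line of cells with $M$ users each, the problem is PSPACE-complete when $M$ and a table of $S$ are the input (Theorem~\ref{thm:pspace}).
\item There are constants $M$ and $d$ such that the problem is undecidable for footprints of size $d$ in $\Z^2\times\Z_M$ (Theorem~\ref{thm:undec}).
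\item For some $M$, one game on $\Z^2\times\Z_M$ has an NE but has no periodic or computable NE. When it is wrapped around any sufficiently large torus, it has no NE at all (Theorem~\ref{thm:aper}).
\end{enumerate}
Each of these games acquires an NE if any one channel is removed, or if the third channel is made identical to the other two. A single family of examples therefore shows that none of the three theorems above extends to the next case.

The closest earlier negative result that we know of is the example of Tekin et al.\ \cite{Tekin}, with five users, three channels and user-specific payoffs. Southwell, Huang and Shou \cite{Southwell} give further examples on directed graphs, and show that finding the best NE is NP-hard when the channels are identical. On the positive side, common linear latencies yield a potential game on every undirected graph \cite{Bilo}. Outside congestion games, Brandt, Fischer and Holzer \cite{Brandt} prove NP-hardness for graphical games with symmetric payoffs. Daskalakis and Papadimitriou \cite{DP} prove NEXP-completeness for identical players on a succinctly described torus. In their model the strategy set and the payoff table are arbitrary and can carry the instance. Here a user has three strategies and can only count the neighbors on each, so the instance has to be carried by $S$.

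Several of our tools have precedents. Sets with distinct sums were used to embed graphs in Cayley graphs by Babai and S\'os \cite{Babai}, and to prove hardness of the clique problem on circulants by Codenotti, Gerace and Vigna \cite{Codenotti}. From Greenfeld and Tao's work on translational tilings \cite{GT1,GT2} we borrow the idea of working in the product of $\Z^2$ with a finite group and forcing a solution to be the graph of a function. The undecidability itself comes from Wang tiles \cite{Berger,AS,DRS}. The main new step is Lemma~\ref{lem:lift}. Embedding a counter-example in a large network is not enough, because the surrounding users may stabilize it. The lemma forces identical users, in \emph{every} equilibrium, to divide into roles that isolate the counter-example from its surroundings.

Section~\ref{sec-review} reviews the SCG, and Section~\ref{sec-problem} defines our subclass. Section~\ref{sec-encode} shows how a footprint can encode a system of constraints, and Section~\ref{sec-decide} derives the four results. Section~\ref{sec-discussion} discusses their scope, and Section~\ref{sec-conclusion} concludes.

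\section{A Review of Spatial Congestion Games}\label{sec-review}

An SCG consists of a set $\mathcal I$ of users, a finite set of channels, an undirected interference graph on $\mathcal I$, and a non-increasing function $g_r^i$ for each user $i$ and channel $r$. A profile $\boldsymbol\sigma$ assigns one channel $\sigma_i$ to each user. If $n_r^i$ neighbors of $i$ use channel $r$, then $i$ obtains $g_r^i(n_r^i+1)$ by using $r$. The profile is an NE if every $\sigma_i$ maximizes this quantity over $r$. The definition applies equally to infinite graphs with finite degrees. As in \cite{Ahmad}, we also call channels \emph{colors}.

\begin{proposition}[{\cite[Theorems 1, 2 and 6]{Ahmad}}]\label{prop:known}
A finite SCG has an NE in each of the following cases:
\begin{enumerate}
\item there are two channels;
\item $g_r^i$ does not depend on $r$;
\item $g_r^i$ does not depend on $i$, and the graph is regular and bipartite.
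\end{enumerate}
\end{proposition}

An NE also exists on trees and loops \cite{Ahmad}, and on complete graphs with common payoffs \cite{Rosenthal}.

\section{Problem Formulation}\label{sec-problem}

A \emph{footprint} in an abelian group $\mathcal I$ is a finite set $S$ with $S=-S$ and $0\notin S$. In the graph $\Cay(\mathcal I,S)$, two elements are adjacent when their difference lies in $S$. This graph is undirected and regular of degree $d=|S|$.

\begin{definition}
The game $\Gamma(S)$ is the SCG on $\Cay(\mathcal I,S)$ with channels $1,2,3$, in which every user has the payoffs
\begin{equation}\label{eq:payoff}
g_1(n)=g_2(n)=\frac1n,\quad
g_3(n)=\begin{cases}2,& n\le d-31,\\ 2/29,& n>d-31.\end{cases}
\end{equation}
\end{definition}

Our groups have the form $\mathcal I=\Lambda\times\Z_M$, where $\Lambda$ is $\Z$, $\Z^2$, or $\Z_n$ with $n$ odd. The users with first coordinate $u\in\Lambda$ form \emph{cell} $u$. For common payoffs, Proposition~\ref{prop:known} remains valid on the infinite networks of this kind. In its first two cases one wraps the network around a large torus and repeats an NE of the torus periodically. In the third case the proof in \cite{Ahmad} applies unchanged.

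We next restate equilibrium as a coloring rule that does not mention $d$. Suppose that the nodes of a graph are colored with $1,2,3$. A node is \emph{active} if its color is $1$ or $2$, and \emph{passive} otherwise. Its \emph{load} is the pair $(x,y)$ that counts its neighbors of colors $1$ and $2$. Let
\begin{equation}\label{eq:omega}
\Omega=\{(x,y)\in\Z_{\ge0}^2:\ x+y\le31,\ \min(x,y)\le13\}.
\end{equation}
This set is closed under decreasing either coordinate.

\begin{definition}
A coloring is \emph{stable} if the active nodes are exactly those with load in $\Omega$, every node of color $1$ has $x\le y$, and every node of color $2$ has $y\le x$.
\end{definition}

\begin{lemma}\label{lem:stable}
The NE of $\Gamma(S)$ are exactly the stable colorings of $\Cay(\mathcal I,S)$.
\end{lemma}
\begin{IEEEproof}
The three channels offer $1/(x+1)$, $1/(y+1)$ and $g_3(d-x-y+1)$. If $x+y\ge32$, the last value is $2$, and channel $3$ is the only best response. Otherwise the last value is $2/29$, which lies strictly between $1/15$ and $1/14$. The less crowded of channels $1$ and $2$ is then strictly better than channel $3$ if $\min(x,y)\le13$, and strictly worse if not.
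\end{IEEEproof}

\begin{remark}
Adding $1/(1000n)$ to $g_3(n)$ changes none of these comparisons. Our results therefore also hold with strictly decreasing payoffs.
\end{remark}

We need two elementary ingredients, both proved in the Appendix. The first is an irregular graph on which the coloring rule cannot be satisfied.

\begin{lemma}\label{lem:gadget}
There is a graph on $66$ nodes with no stable coloring.
\end{lemma}

Fix a minimal induced subgraph $H$ of this graph that has no stable coloring. Every proper induced subgraph of $H$ then has one. Graphs with at most two nodes have stable colorings, so $H$ has at least three nodes.

The second ingredient is a set with distinct sums of three. For $k\ge3$ let $A_k=\{\lambda_1,\dots,\lambda_k\}$, where
\[
\lambda_a=2(a+4k^2a^2+16k^4a^3)+1 .
\]
We regard $A=A_k$ as a subset of $\Z_q$ for some $q>3\max A_k$. A \emph{frame} of $A$ is a set $t+\varepsilon A$ with $t\in\Z_q$ and $\varepsilon\in\{1,-1\}$.

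\begin{lemma}\label{lem:frames}
The following hold in $\Z_q$.
\begin{enumerate}
\item[(a)] If $\lambda_a-\lambda_b=\lambda_{a'}-\lambda_{b'}$ and $a\ne b$, then $(a,b)=(a',b')$.
\item[(b)] Every set $C$ with $C-C\subseteq A-A$ lies in a frame.
\item[(c)] Frames with different pairs $(t,\varepsilon)$ share at most two points.
\item[(d)] No sum $\pm\lambda_a\pm\lambda_b\pm\lambda_c$ is zero.
\end{enumerate}
\end{lemma}

\section{Encoding Constraints in a Footprint}\label{sec-encode}

We proceed in two steps. We first build a game whose equilibria select certain maximal independent sets of an auxiliary graph. We then choose the auxiliary graph so that these sets solve a given labeling problem.

\subsection{From Independent Sets to Equilibria}

Let $Y=\Cay(\Lambda\times\Z_p,B)$. Its \emph{fibers} are the sets $\{u\}\times\Z_p$. Two distinct points of a fiber are non-adjacent exactly when their second coordinates differ by an element of
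\[
D=\{\delta\in\Z_p\setminus\{0\}:(0,\delta)\notin B\}.
\]
A \emph{transversal} of $Y$ is a maximal independent set with exactly one point in each fiber.

\begin{lemma}\label{lem:lift}
There is a constant $m_0$ with the following property. Suppose that every maximal independent set of $Y$ has one or two points in each fiber, and let $L>31pm_0$. Then there is an explicit footprint $S$ in $\Lambda\times\Z_p\times\Z_{m_0}\times\Z_L$ such that:
\begin{enumerate}
\item[(a)] in every NE of $\Gamma(S)$, the projection of the set of active users to $\Lambda\times\Z_p$ is a transversal of $Y$;
\item[(b)] if $Y$ has a transversal, then $\Gamma(S)$ has an NE.
\end{enumerate}
The size of $S$ depends only on $|B|$, $|D|$ and $L$.
\end{lemma}

The construction has two kinds of edges. Dense edges confine the active users of each cell to a box. Inside the box only sparse edges remain. These form a copy of $H$ if the cell uses two points of its fiber, and only proper pieces of $H$ if it uses one.

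\begin{IEEEproof}
Let the nodes of $H$ be $1,\dots,k$, and single out one node $f$. Put $A=A_k$. Fix distinct primes $q>3\max A$ and $q_1,\dots,q_k\ge7$, and let $m_0$ be their product. Then
\[
\Z_{m_0}\cong\Z_q\times\Z_{q_1}\times\dots\times\Z_{q_k}.
\]
We write a user as $(u,\pi,h,\mathbf j,i)$, with $h\in\Z_q$, $\mathbf j=(j_1,\dots,j_k)$ and $i\in\Z_L$. We call $(u,\pi,h,\mathbf j)$ its \emph{class}, $j_a$ its $a$th \emph{level}, and $i$ its \emph{layer}. Let $\be_a$ be the $a$th unit vector of levels.

Two elements of $\Z_{q_a}$ are \emph{close} if they differ by $0$, $\pm1$ or $\pm2$. Since $q_a\ge7$, we have:
\begin{itemize}
\item[$(*)$] the elements close to both $z-1$ and $z+1$ are exactly $z-1$, $z$ and $z+1$.
\end{itemize}
In particular, a set of pairwise close elements lies within three consecutive values.

Classes $(u,\pi,h,\mathbf j)$ and $(u',\pi',h',\mathbf j')$ \emph{clash} if at least one of the following holds:
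\begin{enumerate}
\item[C1)] $(u,\pi)$ and $(u',\pi')$ are adjacent in $Y$;
\item[C2)] $u=u'$ and $h'-h\notin A-A$;
\item[C3)] $u=u'$, and $j_a$ and $j'_a$ are not close for some $a$.
\end{enumerate}
They are \emph{linked} if $u=u'$ and, for some ordered pair $(a,b)$ of adjacent nodes of $H$,
\begin{equation}\label{eq:link}
\begin{gathered}
h'-h=\lambda_b-\lambda_a,\qquad \mathbf j'-\mathbf j=2\be_b-2\be_a,\\
\pi'-\pi\in\begin{cases}\{0\},& f\notin\{a,b\},\\ D,& f\in\{a,b\}.\end{cases}
\end{gathered}
\end{equation}
Linked classes do not clash. Two users interfere if their classes clash, or if their classes are linked and their layers are equal. This relation is symmetric, irreflexive and translation invariant, so it is given by a footprint $S$. Counting C1, the remaining clashes, and the links gives
\[
|S|=|B|m_0L+c_1(|D|+1)L+c_2+c_3|D|
\]
with absolute constants $c_1,c_2,c_3$.

\smallskip
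\emph{Proof of (a).} Fix a stable coloring. A class is \emph{occupied} if it contains an active user, and \emph{full} if it contains at least $32$. Its \emph{clash load} is the pair that counts the users of colors $1$ and $2$ in all classes that clash with it. A class is \emph{open} if its clash load lies in $\Omega$. By (\ref{eq:omega}), every occupied class is open, and no open class clashes with a full class.

\emph{Step 1: an open class that is linked to no full class is full.}
A cell has $pm_0$ classes. Its non-full classes therefore contain at most $31pm_0<L$ active users. Hence there is a layer in which every active user of the cell belongs to a full class. Take the user of the given class in this layer. It has no active neighbor through a link, so its load equals the clash load, and it is active. By the choice of the layer, its class is full.

\emph{Step 2: each cell has a center $\mathbf z=(z_1,\dots,z_k)$ such that, for every $a$, its occupied classes have $j_a$ close to $z_a$ and its full classes have $j_a-z_a\in\{0,\pm1\}$.}
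If the cell has no full class, then by Step 1 it has no occupied class, and any $\mathbf z$ will do. Otherwise, the $a$th level of every occupied class of the cell is close to that of every full class of the cell. If the $a$th levels of the full classes differ pairwise by at most $1$, let $z_a$ be one of them. If not, two of them have the form $z_a-1$ and $z_a+1$, and $(*)$ gives the claim.

A link changes two levels, each by $\pm2$. Suppose that a class agrees with the center of its cell in all levels but at most one. Every class linked to it then has some level equal to $z_a\pm2$, and so is not full. By Step 1:
\begin{itemize}
\item[$(**)$] an open class that agrees with the center of its cell in all levels but at most one is full.
\end{itemize}

\emph{Step 3: occupied classes do not clash.}
Let $c$ be an occupied class. Form $c^{(a)}$ by keeping its $a$th level and replacing its other levels by those of the center. By Step 2, the new levels cause no clash with an occupied class. Every occupied class that clashes with $c^{(a)}$ therefore also clashes with $c$. Thus $c^{(a)}$ is open, and by $(**)$ it is full.

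Now suppose that an occupied class $c'$ clashes with $c$. If the reason is C1 or C2, then $c'$ clashes with every $c^{(a)}$. If the reason is C3 at level $a$, then $c'$ clashes with that $c^{(a)}$. In either case an open class clashes with a full one, which is impossible.

\emph{Step 4: the projection $X$ of the active users is a maximal independent set of $Y$.}
Independence follows from Step 3 and C1. By Step 3, C2 and Lemma~\ref{lem:frames}(b), the $h$-coordinates of the occupied classes of cell $u$ lie in a frame $F_u$. Likewise, their $a$th levels lie in a set $I_{u,a}$ of three consecutive values. If the cell has no occupied class, choose these sets arbitrarily.

Let $(u,\pi)$ have no neighbor in $X$. Take $h\in F_u$, and let $\mathbf z$ be the center of cell $u$. The class $(u,\pi,h,\mathbf z)$ clashes with no occupied class, so it is open. By $(**)$ it is full. Hence $(u,\pi)\in X$, and $X$ is maximal.

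\emph{Step 5: $X$ is a transversal.}
Let $G_X$ be the subgraph induced by the users with
\begin{equation}\label{eq:box}
(u,\pi)\in X,\quad h\in F_u,\quad j_a\in I_{u,a}\ \text{ for all }a.
\end{equation}
It contains every active user, so the coloring is stable on $G_X$ and on any union of its components. No two classes satisfying (\ref{eq:box}) clash, so all edges of $G_X$ come from links.

By the hypothesis on $Y$, it suffices to exclude a fiber containing exactly two points $(u,\pi)$ and $(u,\bar\pi)$ of $X$. In that case $\bar\pi-\pi\in D$. Write $F_u=t+\varepsilon A$ and $I_{u,a}=o_a+\{0,\varepsilon,2\varepsilon\}$, and put $\mathbf o=(o_1,\dots,o_k)$. Set $\pi_f=\bar\pi$, and $\pi_a=\pi$ for $a\ne f$. Consider the users
\[
v_a=(u,\ \pi_a,\ t+\varepsilon\lambda_a,\ \mathbf o+2\varepsilon\be_a,\ 0),\qquad 1\le a\le k.
\]
They belong to $G_X$, and by (\ref{eq:link}) $v_a$ is adjacent to $v_b$ whenever $ab$ is an edge of $H$.

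Conversely, let $v$ be a neighbor of $v_a$ in $G_X$. It lies in cell $u$ and layer $0$, and its $h$-coordinate is $t+\varepsilon\lambda_b$ for some $b\ne a$. By Lemma~\ref{lem:frames}(a), the ordered pair that defines the link is $(a,b)$ if $\varepsilon=1$ and $(b,a)$ if $\varepsilon=-1$. Thus $ab$ is an edge of $H$, and in both cases $v$ has levels $\mathbf o+2\varepsilon\be_b$. Its $\pi$-coordinate lies in $\{\pi,\bar\pi\}$ and differs from $\pi_a$ exactly when $f\in\{a,b\}$. Hence $v=v_b$.

The users $v_a$ therefore form a union of components of $G_X$ isomorphic to $H$. This is impossible, since $H$ has no stable coloring.

\smallskip
\emph{Proof of (b).} Let $X$ be a transversal. Define $G_X$ by (\ref{eq:box}) with $F_u=A$ and $I_{u,a}=\{0,1,2\}$. Again all its edges come from links. Say that a user of $G_X$ has \emph{type} $a$ if $h=\lambda_a$. Group the users by cell, by layer, and by the vector $\mathbf j-2\be_a$, where $a$ is the user's type.

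By Lemma~\ref{lem:frames}(a), every edge stays within a group. Each cell uses a single value of $\pi$. Hence a group contains at most one user of each type, and users of type $f$ are isolated. A group thus induces a copy of an induced subgraph of $H-f$, together with at most one isolated node. By the minimality of $H$, the graph $G_X$ has a stable coloring. Extend it by giving color $3$ to every other user. Loads inside $G_X$ do not change, so it remains to show that every outside user has at least $32$ active neighbors.

Call a class of $G_X$ \emph{central} if at most one of its levels differs from $1$. A link from such a class moves some level from $1$ to $3$ or $-1$, and so leaves $G_X$. All $L\ge32$ users of a central class are thus isolated in $G_X$, and hence active. Every class $(u,\pi,h,\mathbf j)$ outside $G_X$ clashes with a central class:
\begin{itemize}
\item If $(u,\pi)\notin X$, it has a neighbor in $X$, and C1 applies.
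\item If $h\notin A$, then $A\cup\{h\}$ is too large to lie in a frame. By Lemma~\ref{lem:frames}(b), some $h-\lambda_a$ is outside $A-A$, and C2 applies.
\item If $j_a\notin\{0,1,2\}$, then by $(*)$ it fails to be close to at least one of $0$ and $2$, and C3 applies.
\end{itemize}
The extended coloring is therefore stable, and by Lemma~\ref{lem:stable} it is an NE.
\end{IEEEproof}

\subsection{From Labelings to Independent Sets}

A finite set $\cW\subseteq\Lambda$ with $|\cW|\ge3$ is a \emph{window} if any two of its translates are joined by a chain of translates in which consecutive members share at least three points. Put $\cN=(\cW-\cW)\setminus\{0\}$ and $N=|\cN|$.

\begin{definition}
A \emph{labeling problem} consists of a window $\cW$, a finite non-empty set $\cQ$ of labels, and relations $R_e\subseteq\cQ\times\cQ$ for $e\in\cN$, where $R_{-e}$ is the converse of $R_e$. A \emph{solution} is a map $\ell:\Lambda\to\cQ$ with $(\ell(u),\ell(u+e))\in R_e$ for all $u\in\Lambda$ and $e\in\cN$.
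\end{definition}

\begin{theorem}\label{thm:encode}
Let $\Lambda$ be $\Z$, $\Z^2$, or $\Z_n$ with $n$ odd. From a labeling problem one can compute in polynomial time an integer $M$ and a footprint $S\subseteq(\cN\cup\{0\})\times\Z_M$ such that $\Gamma(S)$ has an NE if and only if the problem has a solution. Moreover:
\begin{enumerate}
\item $M$ is polynomially bounded in $|\cQ|$ and $N$, and is the product of $m_0$ and three primes larger than $|\cW|$;
\item $M$ and $|S|$ depend only on $|\cQ|$, $N$ and $\sum_e|R_e|$;
\item if $\Gamma(S)$ has a computable NE, then the problem has a computable solution.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We first make the relations irreflexive. Attach a tag from $\{0,\dots,N\}$ to each label, and let every $R_e$ also require different tags. The countable graph $\Cay(\Lambda,\cN)$ has degree $N$ and can be properly tagged greedily, so solvability is unchanged. From now on $\cQ$ and $R_e$ refer to the tagged problem. In particular, $|\cQ|\ge N+1\ge|\cW|\ge3$.

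Take the smallest prime $r>3\max A_{|\cQ|}$ not dividing $m_0$, and then the smallest prime $s>3\max A_{N^2}$ not dividing $m_0r$. Note that $s>4N^2$. Fix a bijection $\mu:\cQ\to A_{|\cQ|}\subseteq\Z_r$, and let
\[
\Delta_e=\{\mu(\beta)-\mu(\alpha):(\alpha,\beta)\in R_e\}.
\]
Then $0\notin\Delta_e$, $\Delta_{-e}=-\Delta_e$ and $|\Delta_e|=|R_e|$.

Since $\Lambda$ has no element of order two, $\cN$ splits into $N/2$ pairs $\{e,-e\}$. Split $A_{N^2}\subseteq\Z_s$ into $N/2$ blocks of size $2N$. For each pair, let $C_e$ be its own block and let $C_{-e}=-C_e$. For $e'\ne e$ and any $\gamma\in\Z_s$,
\begin{equation}\label{eq:overlap}
|C_e\cap(C_{e'}+\gamma)|\le2 .
\end{equation}
Indeed, if $\gamma=0$ and the two sets carry the same sign, they come from different blocks and are disjoint. In all other cases Lemma~\ref{lem:frames}(c) applies.

Let $p=rs$, and identify $\Z_p$ with $\Z_r\times\Z_s$. Put $D=\{0\}\times\bigcup_e C_e$, and define $Y$ by the footprint
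\begin{align*}
B={}&\{(0,\delta):\delta\in\Z_p\setminus(D\cup\{0\})\}\\
&\cup\ \bigcup_{e\in\cN}\{e\}\times\Delta_e\times C_e .
\end{align*}

\emph{The graph $Y$ satisfies the hypothesis of Lemma~\ref{lem:lift}.}
Three independent points in one fiber would give three elements of $D$ with sum zero, contrary to Lemma~\ref{lem:frames}(d). So a maximal independent set $X$ has at most two points in each fiber. Only $N$ other fibers have edges to a given fiber. Each point in them has neighbors in the given fiber with at most $2N$ different $\Z_s$-coordinates. The points of $X$ outside the given fiber thus reach at most $4N^2<s$ of these coordinates. By maximality, $X$ meets the given fiber.

\emph{A solution gives a transversal.}
Let $X=\{(u,\mu(\ell(u)),0):u\in\Lambda\}$. This set is independent because $0\notin C_e$. A point outside $X$ that is not adjacent to the point of $X$ in its own fiber has the form $(u,\mu(\ell(u)),c)$ with $c\in C_e$ for some $e$. It is adjacent to $(u-e,\mu(\ell(u-e)),0)$. Hence $X$ is maximal.

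\emph{A transversal gives a solution.}
Write the transversal as $X=\{(u,\tau(u),\rho(u)):u\in\Lambda\}$, and fix $u$ and $e$. For each $c\in C_e$, the point $(u,\tau(u),\rho(u)+c)$ is outside $X$ and has no neighbor in $X$ within its own fiber. By maximality, some $e'\in\cN$ satisfies
\begin{gather*}
\tau(u)-\tau(u-e')\in\Delta_{e'},\\
c\in C_{e'}+\rho(u-e')-\rho(u).
\end{gather*}
By (\ref{eq:overlap}), the directions $e'\ne e$ account for at most $2(N-1)$ of the $2N$ values of $c$. So $e'=e$ occurs. Since $u$ and $e$ were arbitrary,
\begin{equation}\label{eq:diff}
\tau(u+e)-\tau(u)\in\Delta_e\qquad(u\in\Lambda,\ e\in\cN).
\end{equation}

By (\ref{eq:diff}) and Lemma~\ref{lem:frames}(b), $\tau$ maps each translate of $\cW$ injectively into a frame of $A_{|\cQ|}$. By Lemma~\ref{lem:frames}(c), translates that share three points have the same pair $(t,\varepsilon)$. Since $\cW$ is a window, one pair serves for all translates. Thus $\tau(u)=t+\varepsilon\mu(\ell(u))$ for some $\ell:\Lambda\to\cQ$.

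Now apply Lemma~\ref{lem:frames}(a) to (\ref{eq:diff}). If $\varepsilon=1$, it shows that $\ell$ is a solution. If $\varepsilon=-1$, it gives $(\ell(u+e),\ell(u))\in R_e$ for all $u$ and $e$, so $u\mapsto\ell(-u)$ is a solution.

Finally, let $L$ be the smallest prime above $31pm_0$, and apply Lemma~\ref{lem:lift}. The numbers $r,s,m_0,L$ are pairwise coprime, so the resulting group is $\Lambda\times\Z_M$ with $M=rsm_0L$. Since $\max A_k=O(k^7)$, Bertrand's postulate gives property 1, and $S$ can be listed in polynomial time. Property 2 follows from the last sentence of Lemma~\ref{lem:lift}. For property 3, $\tau(u)$ can be read from the colors in cell $u$, and the two constants $t$ and $\varepsilon$ then determine the solution.
\end{IEEEproof}

\section{Deciding the Existence of a Pure Strategy Nash Equilibrium}\label{sec-decide}

We now apply Theorem~\ref{thm:encode} to each of the three choices of $\Lambda$. The payoffs are always those in (\ref{eq:payoff}).

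\subsection{Existence of NE on a Circulant Graph}

Loops and complete graphs are the sparsest and the densest connected circulant graphs, and with common payoffs both always have an NE. This does not extend to the circulants between them.

\begin{theorem}\label{thm:np}
Given the indicator vector of a footprint $S$ in a finite cyclic group, it is NP-complete to decide whether $\Gamma(S)$ has an NE. Some of these games have no NE.
\end{theorem}
\begin{IEEEproof}
A profile can be checked in polynomial time. For hardness, we reduce from the NP-complete problem of deciding whether a graph $G$ has a clique of size $n$ \cite{Karp}. Adding a node adjacent to all others and increasing $n$ by one preserves the answer. After boundedly many such steps, $G$ is non-empty and $n\ge3$ is coprime to $2m_0$.

Take $\Lambda=\cW=\Z_n$. Let the labels be the nodes of $G$, and let every $R_e$ be the adjacency relation of $G$. Solutions are exactly the ordered cliques of size $n$. By property 1 of Theorem~\ref{thm:encode}, $M$ is coprime to $n$, so $\Z_n\times\Z_M$ is cyclic of polynomial order. Any instance without such a clique yields a game without an NE.
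\end{IEEEproof}

\subsection{Existence of NE on a Line of Cells}

We use the following result of Orlin \cite{Orlin}; see also \cite[Ch.~19]{Papa}.

\begin{proposition}[periodic satisfiability]\label{prop:orlin}
Given a CNF formula $\varphi(\mathbf x,\mathbf x')$ in two equally long tuples of Boolean variables, it is PSPACE-complete to decide whether some sequence $(\mathbf x_t)_{t\in\Z}$ satisfies $\varphi(\mathbf x_t,\mathbf x_{t+1})$ for all $t$.
\end{proposition}

\begin{theorem}\label{thm:pspace}
Given $M$, $w\ge1$ and the indicator table of a footprint $S\subseteq\{-w,\dots,w\}\times\Z_M$, it is PSPACE-complete to decide whether the game $\Gamma(S)$ on $\Z\times\Z_M$ has an NE.
\end{theorem}
\begin{IEEEproof}
Form a directed graph whose nodes are the colorings of $2w$ consecutive cells. Each coloring of $2w+1$ consecutive cells in which the users of the middle cell play best responses gives an arc from its first $2w$ cells to its last $2w$ cells. The NE correspond to two-way infinite walks. Such a walk exists exactly when this finite graph has a cycle. A cycle can be guessed step by step in polynomial space, so Savitch's theorem places the problem in PSPACE.

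For hardness, let $\varphi$ have non-empty clauses numbered $0,\dots,k-1$, where we may assume $k\ge2$. Take $\cW=\{0,\dots,2k-1\}$. A label is a pair $(i,l)$, where $l$ is a literal of clause $i$. For $0<e<2k$, let $R_e$ contain $((i,l),(i',l'))$ if
\begin{itemize}
\item $i'\equiv i+e\pmod k$, and
\item the literal $l$ in the copy of $\varphi$ at time $0$ is not the negation of the literal $l'$ in the copy at time $\lfloor(i+e)/k\rfloor$.
\end{itemize}
After a translation, a solution selects at position $kt+i$ a literal of clause $i$ at time $t$. Complementary literals can occur only at equal or consecutive times, and hence at positions less than $2k$ apart. So solutions are exactly the consistent selections of one literal from every clause at every time. Such a selection exists if and only if a satisfying sequence does. Theorem~\ref{thm:encode} and Proposition~\ref{prop:orlin} complete the proof.
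\end{IEEEproof}

\subsection{Existence of NE on a Grid of Cells}

A \emph{Wang tile} is a unit square with marked sides. A \emph{tiling} places a tile from a given finite set at every point of $\Z^2$ so that touching sides carry equal marks. We use two known results.

\begin{proposition}[\cite{AS,DRS}]\label{prop:sim}
Let $Z\subseteq\{0,1\}^{\Z}$ be the set of sequences that avoid a recursively enumerable set of finite words. There are a finite tile set $\mathcal T$ and a map $\psi:\mathcal T\to\{0,1\}$ such that the images of tilings under $\psi$ are exactly the arrays whose rows all equal one and the same sequence in $Z$.
\end{proposition}

\begin{proposition}[\cite{Myers}]\label{prop:myers}
Some finite tile set admits a tiling but no computable tiling.
\end{proposition}

Berger's theorem \cite{Berger} and Theorem~\ref{thm:encode} already give undecidability if $M$ and $d$ may grow. Proposition~\ref{prop:sim} lets us fix both, by storing the whole instance in the length of one offset.

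\begin{theorem}\label{thm:undec}
There are constants $M$ and $d$ for which no algorithm decides, given a footprint $S\subseteq\Z^2\times\Z_M$ of size $d$, whether $\Gamma(S)$ has an NE. The set of such footprints for which $\Gamma(S)$ has no NE is a complete recursively enumerable set.
\end{theorem}
\begin{IEEEproof}
By compactness, an NE fails to exist exactly when some finite set of users cannot all play best responses at once. This condition is recursively enumerable.

For hardness, enumerate the Turing machines and put $n_m=2^{m+3}$. Let $Z$ consist of the binary sequences that avoid the following words, where $\{a,b\}=\{0,1\}$:
\begin{itemize}
\item $ab^ka^lb$, for all distinct $k,l\ge1$;
\item $ab^{n_m}a$, whenever machine $m$ halts on the empty input.
\end{itemize}
We claim that $Z$ contains a sequence with $x_{i+n_m}\ne x_i$ for all $i$ if and only if machine $m$ does not halt.

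Such a sequence is periodic and non-constant, so all its runs are finite. By the first rule they have a common length $k$. Shifting by $k$ and shifting by $n_m$ both complement the sequence, whose least period is $2k$. Hence $n_m$ is an odd multiple of $k$. As $n_m$ is a power of two, $k=n_m$. The sequences with all runs of length $n_m$ belong to $Z$ exactly when machine $m$ does not halt, and they have the required property. This proves the claim.

Take $\mathcal T$ and $\psi$ from Proposition~\ref{prop:sim}. They do not depend on $m$. Consider the labeling problem with labels $\mathcal T$ and window
\[
\cW=\{0,1,2\}^2\cup\{(n_m,0)\}.
\]
For the four unit vectors $e$, let $R_e$ be the matching rule of the tiles. For $e=\pm(n_m,0)$, let $R_e$ require different values of $\psi$. Let all other relations contain every pair. By the claim, this problem has a solution if and only if machine $m$ does not halt.

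For every $m$ we have $N=24+9+9=42$, and neither the number of labels nor $\sum_e|R_e|$ depends on $m$. By property 2 of Theorem~\ref{thm:encode}, all the resulting games have the same $M$ and the same $d$.
\end{IEEEproof}

\begin{theorem}\label{thm:aper}
There are an integer $M$ and a footprint $S\subseteq\Z^2\times\Z_M$ such that:
\begin{enumerate}
\item $\Gamma(S)$ has an NE, but no computable NE;
\item no NE is invariant under a translation $(v,c)$ with $v\ne0$;
\item for every sufficiently large $n$, the game with the same footprint and payoffs on $\Z_n^2\times\Z_M$ has no NE.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Use the tiles of Proposition~\ref{prop:myers} as labels, with $\cW=\{0,1,2\}^2$. Impose the matching rule at unit vectors and no condition at other offsets. Theorem~\ref{thm:encode} gives statement 1.

An NE that is invariant under $(v,c)$ is also invariant under $(Mv,0)$. The quotient of $\Z^2$ by $Mv$ is the product of $\Z$ and a finite group. As in the proof of Theorem~\ref{thm:pspace}, the NE with period $(Mv,0)$ are therefore the two-way infinite walks in a finite directed graph. If there is such a walk, there is a cycle. Repeating the cycle gives an NE that is periodic in two independent directions, and hence computable. This proves statement 2.

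For large $n$, reduction modulo $n$ is injective on $S\cup\{0\}$. An NE on the torus would then lift to a periodic NE on the grid, which proves statement 3.
\end{IEEEproof}

\section{Discussion}\label{sec-discussion}

The existence results of \cite{Ahmad} are sufficient conditions that can be checked by inspecting the game. Theorem~\ref{thm:undec} limits what further conditions of this kind can achieve. On an infinite grid of cells, any correct sufficient condition that an algorithm can verify must miss some game with an NE, even for identical users and one fixed triple of payoff functions. Theorem~\ref{thm:aper} adds that a study of large wrap-around networks can give the wrong answer for the plane at every size.

Among the three conditions in Proposition~\ref{prop:known}, our examples have the smallest possible number of channels and of distinct payoff functions. They also meet every hypothesis of the third condition except bipartiteness. With two of three channels identical, bipartiteness alone is in fact enough on a finite graph, even for user-specific payoffs. Restrict one side to channels $\{1,3\}$ and the other to $\{2,3\}$. This is a two-channel SCG in which one channel has the constant payoff $g_1^i(1)$, so it has an NE. The excluded channel never offers more than $g_1^i(1)$, so the profile is an NE of the full game. Odd cycles are thus unavoidable in finite examples of our kind.

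The construction has limitations as a model of wireless networks. The number of users per cell and the degree are very large, and the footprints are not determined by physical distance. In Theorems~\ref{thm:np} and~\ref{thm:pspace} the threshold of $g_3$ varies with the degree. The proofs also rely on the finite factor $\Z_M$. We do not know whether existence is decidable for identical users on $\Z^2$ itself, with one user per cell.

\section{Conclusion}\label{sec-conclusion}

We studied spatial congestion games with identical users on abelian Cayley graphs, using three channels of which two are identical. A footprint alone can encode any labeling problem of the kind defined in Section~\ref{sec-encode}. As a result, the existence of a pure strategy NE is NP-complete on circulant graphs, PSPACE-complete on a line of multi-user cells, and undecidable on a grid of such cells. The guarantees of \cite{Ahmad} for two channels, identical channels and regular bipartite networks therefore cannot be extended on the strength of symmetry among the users.

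\appendix

\subsection{Counter-Example for Lemma~\ref{lem:gadget}}

Take seven disjoint independent sets with the following sizes.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$P$&$Q$&$U$&$V$&$W$&$V'$&$W'$\\ \hline
18&21&4&5&2&7&9\\ \hline
\end{tabular}
\end{center}
Choose $P_1\subset P$ of size $14$ and $Q_1\subset Q$ of size $12$. Join each of the following pairs of sets completely, and add no other edges:
\begin{gather*}
(P,Q),\quad (U,V),\quad (V,W),\quad (W,U),\quad (U,P_1),\\
(U,Q_1),\quad (V,Q),\quad (V,V'),\quad (W,P),\quad (W,W').
\end{gather*}
Suppose that this graph has a stable coloring.

Every node in $P\cup Q\cup V'\cup W'$ has degree at most $27$. Its load therefore lies in $\Omega$, and it is active. The nodes of $U$ have a common neighborhood, so they are all active or all passive. The same holds for $V$ and for $W$.

The nodes of $P_1$ have the common neighborhood $Q\cup U\cup W$. It contains an odd number of active nodes, since $|Q|$ is odd and $|U|$ and $|W|$ are even. There is thus no tie between colors $1$ and $2$, and all of $P_1$ has one color. By symmetry we may assume that it is color $1$. Each node of $Q$ then sees color $1$ on at least $14$ of its at most $27$ neighbors, and so has color $2$. Each node of $P$ sees color $2$ on at least $21$ neighbors, and so has color $1$.

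We now examine the three remaining sets in order.
\begin{enumerate}
\item A node of $V$ has $28$ active neighbors in $Q\cup V'$. If $U$ is active, it has at least $32$ in all, and is passive. If $U$ is passive, its load satisfies $x+y\le30$, $x\le9$ and $y\ge21$, so it has color $1$.
\item A node of $W$ has $27$ active neighbors in $P\cup W'$. If $V$ is active, it has at least $32$ in all, and is passive. If $V$ is passive, its load satisfies $x+y\le31$, $y\le13$ and $x\ge18$, so it has color $2$.
\item A node of $U$ receives load $(14,12)$ from $P_1\cup Q_1$. By the first two items, $V$ can add only to $x$, and $W$ only to $y$. If $W$ is active, then $\min(x,y)\ge14$, and the node is passive. If $W$ is passive, then $y=12$ and $x+y\le31$, and the node is active.
\end{enumerate}
Together these give the contradiction
\[
U\text{ active}\Leftrightarrow V\text{ passive}\Leftrightarrow W\text{ active}\Leftrightarrow U\text{ passive}.
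\]
Hence the graph has no stable coloring.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:frames}}

A sum $\lambda_a+\lambda_b+\lambda_c$ is smaller than $q$, so it is determined by its residue. Subtract $3$, halve, and divide twice by $4k^2$ with remainder. This recovers $a+b+c$, $a^2+b^2+c^2$ and $a^3+b^3+c^3$, because the first two are smaller than $4k^2$. By Newton's identities these numbers determine the multiset $\{a,b,c\}$. So equal sums of three elements of $A$ have the same terms. Adding a common term shows the same for sums of two, which gives (a).

For (b), we may assume that $C$ is non-empty and translate it so that $0\in C$. By (a), each non-zero element of $C$ equals $\lambda_a-\lambda_b$ for a unique pair $(a,b)$ with $a\ne b$. Let $(a,b)$ and $(a',b')$ be two such pairs. The corresponding elements differ by some $\lambda_c-\lambda_{c'}$, so
\[
\{a,b',c'\}=\{b,a',c\}
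\]
as multisets. If $a\ne a'$ and $b\ne b'$, then both $a$ and $b'$ would have to be matched with the single entry $c$. Hence any two pairs agree in their first entry or in their second.

If two distinct pairs share their first entry, then every other pair shares it too, since it cannot agree with both of their second entries. Thus all pairs have the same first entry $a$, or all have the same second entry $b$. Accordingly, $C\subseteq\lambda_a-A$ or $C\subseteq A-\lambda_b$.

For (c), suppose that $t+\varepsilon\lambda_{a_i}=t'+\varepsilon'\lambda_{b_i}$, $i=1,2,3$, are three distinct points. If $\varepsilon=\varepsilon'$, then subtracting two of the equations and using (a) gives $a_1=b_1$, and hence $t=t'$. If $\varepsilon=-\varepsilon'$, the same argument gives both $a_1=b_2$ and $a_1=b_3$, which is impossible.

For (d), the sum is an odd integer of absolute value less than $q$.\hfill$\blacksquare$

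\end{document}
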